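\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\ev}{ev}

\title[The Sharp Range of Legendre Duality]{The Sharp Range of Legendre Duality for Spherical and Gaussian Models with Arbitrary Coupling Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

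\begin{abstract}
We consider $N$ spins in $\R^n$, divided into $M$ species, with an isotropic pair interaction given by a symmetric matrix $J$. Each species is either constrained to a sphere or given a regularised Gaussian prior. We prove that the two free energies are Legendre transforms of each other for every $J$ if and only if $M\le n(n+3)/2$. In this range the spherical free energy is given by a convex minimisation, with an error of the optimal order $\log N/N$ when $\|J\|$ is polynomially bounded. For scalar spins the duality thus holds with two spheres and can fail with three. For bounded $\|J\|$ and any $M=o(nN)$ we obtain a max-min formula for the spherical free energy, and a sharp Grothendieck type bound on the failure of the convex formula.

\medskip
\noindent\textbf{MSC:} 82B44, 60E15, 90C22.
\end{abstract}

\maketitle

\section{Introduction and Main Results}

A standard Gaussian vector of large dimension lies close to a sphere, and for most purposes either distribution can replace the other \cite{DF}. Since the work of Berlin and Kac \cite{BK}, this has been used to solve spherical spin models by trading the constraint for a Lagrange multiplier. At low temperature the exchange is delicate, because the interacting Gaussian measure condenses on a few modes and its norm no longer concentrates. In this paper we determine how many spherical constraints can be exchanged in this way when nothing is assumed on the coupling matrix.

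We take spins $z_1,\dots,z_N\in\R^n$, arranged as the rows of $z\in\R^{N\times n}$, with Hamiltonian
\[
H_N(z):=-\sum_{i,j}J_{ij}\,z_i\cdot z_j=-\ip{z}{Jz}.
\]
Here $J$ is any real symmetric matrix; normalising factors such as $N^{-1/2}$ are included in it. The sites are partitioned into nonempty species $I_1,\dots,I_M$, with coordinate projections $P_1,\dots,P_M$. We set
\[
N_s:=|I_s|,\qquad \alpha_s:=N_s/N,\qquad d_s:=nN_s,\qquad D:=nN,\qquad \rho_s(z):=|P_sz|^2/d_s .
\]
For $r\in(0,\infty)^M$ let $\sigma_r$ be the uniform probability on the product of spheres $\{\rho(z)=r\}$, and let $\gamma$ be the standard Gaussian measure on $\R^{N\times n}$. For $\beta>0$ and $\lambda\in\R^M$, the spherical and Gaussian pressures are
\begin{align*}
A^{sf}_N(\beta,r)&:=\frac1D\log\int e^{-\beta H_N}\,d\sigma_r,\\
A^{g}_N(\beta,\lambda)&:=\frac1D\log\int \exp\Big(-\beta H_N+\sum_s d_s\Big(\frac{\lambda_s}{2}\rho_s-\frac{\beta^2}{4}\rho_s^2\Big)\Big)\,d\gamma .
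\end{align*}
No average over $J$ is taken. Writing $Q:=\sum_sq_sP_s$ for $q\in\R^M$, we define
\begin{align}
L_N(\beta,r)&:=\min_{q:\,Q\succ\beta J}\Big(\sum_s\alpha_sq_sr_s-\frac1{2N}\log\det(Q-\beta J)\Big)-\frac12\sum_s\alpha_s\log(2er_s),\label{eq:L}\\
U_\lambda(r)&:=\sum_s\alpha_s\Big(\frac{\lambda_s-1}{2}r_s-\frac{\beta^2}{4}r_s^2+\frac12\log r_s+\frac12\Big),\notag\\
A^*_N(\beta,r)&:=\inf_{\lambda\in\R^M}\big(A^g_N(\beta,\lambda)-U_\lambda(r)\big).\notag
\end{align}

For $n=M=1$ and a Wigner matrix $J$, the spherical model is that of Kosterlitz, Thouless and Jones \cite{KTJ}, and the Gaussian one was solved by Ben Arous, Dembo and Guionnet \cite{BDG}. Genovese and Tantari \cite{GT} showed that for sub-Gaussian entries, in the limit $N\to\infty$, one has $A^{sf}=L=A^*$ and $A^g=\max_r(A^{sf}+U_\lambda)$. In \cite{GT2} they extended this Legendre duality to the Hopfield model and to the bipartite model, with i.i.d. sub-Gaussian weights.

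With one sphere the problem depends only on the spectrum of $J$, and much is known. Guionnet and Ma\"ida \cite{GM} found the limit of the spherical integral for bounded matrices whose spectral distribution and extreme eigenvalues converge. Under rigidity and further spectral assumptions, the fluctuations were obtained by Baik and Lee \cite{BL} for the sphere and by Lee and Lee \cite{LL} for soft constraints. With several spheres $J$ cannot in general be diagonalised together with the constraints. The limiting free energy is then known for Gaussian mean field disorder, including $p$-spin terms, by the works of Bates and Sohn \cite{BS}, Chen and Mourrat \cite{CM} and, for vector spins, Chen \cite{Chen}. These results depend on the law of the disorder.

Our main result requires no randomness and holds at finite $N$.

\begin{theorem}\label{th:1}
\emph{(i)} Let $M\le n(n+3)/2$. There is $c_n$, depending only on $n$, such that for every $N$, every partition and every symmetric $J$,
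\begin{align}
\big|A^{sf}_N(\beta,r)-L_N(\beta,r)\big|&\le c_n\frac{\log(N\Lambda)}{N},\label{eq:sf}\\
\Big|A^g_N(\beta,\lambda)-\sup_{r'\in(0,\infty)^M}\big(A^{sf}_N(\beta,r')+U_\lambda(r')\big)\Big|&\le c_n\frac{\log(N\Lambda)}{N},\label{eq:direct}\\
\big|A^{sf}_N(\beta,r)-A^*_N(\beta,r)\big|&\le c_n\frac{\log(N\Lambda)}{N},\label{eq:inverse}
\end{align}
where $\Lambda\ge2$ is any upper bound for $\|J\|$, $\beta^{\pm1}$ and all the $r_s^{\pm1}$, $|\lambda_s|$.

\emph{(ii)} Let $M>n(n+3)/2$ and fix $\beta,\alpha_0,b_0>0$. There is $\tau=\tau(n,M,\beta,\alpha_0,b_0)$ with the following property. For every $N$ and every partition with $\min_s\alpha_s\ge\alpha_0$ there is an orthogonal projection $\Pi$ of rank $n+1$ such that
\begin{equation}\label{eq:gap}
L_N(\beta,\one)\ge A^*_N(\beta,\one)\ge A^{sf}_N(\beta,\one)+1,\qquad \one:=(1,\dots,1),
\end{equation}
whenever $J=J_0+\tau\Pi$ with $J_0$ symmetric and $\|J_0\|\le b_0$.
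\end{theorem}

\begin{remark}
The theorem of \cite{GT} follows from the case $n=M=1$. Suppose that $\|J\|$ stays bounded, the spectral distribution tends to $\nu$ and the top eigenvalue tends to $\bar x$. Increasing $q$ by $t>0$ raises the functional in \eqref{eq:L} by at most $tr$, and at distance at least $t$ above the spectrum of $\beta J$ the functional converges uniformly. Hence
\[
\lim_NA^{sf}_N(\beta,r)=\inf_{q>\beta\bar x}\Big(qr-\frac12\int\log(q-\beta x)\,\nu(dx)\Big)-\frac12\log(2er).
\]
Since $A_N^{sf}$ is $\beta\|J\|$-Lipschitz in $r$, we can also pass to the limit in \eqref{eq:direct}. For Wigner matrices with i.i.d. centred entries, the assumptions hold almost surely under a finite fourth moment \cite{BY}.
\end{remark}

\begin{remark}
The order of the error in \eqref{eq:sf} is optimal. Take $M=1$, $r=1$, $J=e_1e_1^T$, $\beta>1/2$, and let $f_*:=\max_{0<u<1}(\beta u+\frac12\log(1-u))$. Under $\sigma_1$ the variable $|z_1|^2/D$ has a Beta law, and Laplace's method gives $DA^{sf}_N=Df_*+\frac{n-1}2\log N+O(1)$. Formula \eqref{eq:primal} below gives $DL_N=Df_*+\frac n2\log N+O(1)$.
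\end{remark}

\begin{remark}
For scalar spins, part (i) covers two species with arbitrary couplings inside and between them. It also covers one sphere in an arbitrary external field, by taking a single spin $\pm1$ as the second species. In part (ii) $J_0$ may be a Wigner matrix, and $\Pi_{ij}$ depends only on the species of $i$ and $j$. So the duality fails for a spherical spin glass with three species and suitable mean couplings of order $1/N$.
\end{remark}

Our second result describes the pressure for any number of spheres. By scaling it is enough to take $r=\one$. For $K\ge2$ let
\[
\phi_K(x):=\max_{0<u\le K}\Big(\frac12\log u-xu\Big).
\]
This function equals $-\frac12\log(2ex)$ for $x\ge1/(2K)$, and is affine with slope $-K$ for smaller $x$. For $m\in\R^{N\times n}$ and $q\in\R^M$ we put
\begin{align*}
\Phi_K(m,q)&:=\frac1D\ip{m}{(\beta J-Q)m}+\sum_s\alpha_sq_s+\frac1N\Tr\phi_K(Q-\beta J),\\
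\cT_K&:=\sup_{m:\,\max_s\rho_s(m)<1}\ \min_{q\in\R^M}\Phi_K(m,q).
\end{align*}
Finally, with $\chi_n$ the norm of a standard Gaussian vector of $\R^n$, let
\[
\theta_n:=\frac{(\E\chi_n)^2}{n}=\frac2n\left(\frac{\Gamma((n+1)/2)}{\Gamma(n/2)}\right)^2,\qquad\text{so that}\quad \theta_1=\frac2\pi,\quad \theta_n=1-O(1/n).
\]

\begin{theorem}\label{th:2}
Let $n$, $N$, the partition and the symmetric matrix $J$ be arbitrary. Put $b:=\beta\|J\|$, $\kappa:=(M/D)^{1/4}$ and $K:=2/\kappa^2$. Then, with a universal constant $c$,
\begin{equation}\label{eq:tap}
\big|A^{sf}_N(\beta,\one)-\cT_K\big|\le c(1+b)\kappa .
\end{equation}
If $J\succeq0$, then also
\begin{equation}\label{eq:groth}
L_N(\theta_n\beta,\one)-c(1+b)\kappa\le A^{sf}_N(\beta,\one)\le L_N(\beta,\one)+c(1+b)\kappa .
\end{equation}
For each $n$, the lower bound in \eqref{eq:groth} becomes false if $\theta_n$ is replaced by a larger constant.
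\end{theorem}

The condition $J\succeq0$ can always be met by adding a multiple of the identity, which shifts the energy by a constant. The proof also shows that, for fixed $M$, a failure of the duality requires isolated eigenvalues. We write $\ev_k$ for the $k$-th largest eigenvalue.

\begin{corollary}
Fix $n$ and $M$, and let $N\to\infty$ with $\|J\|$ and all the $1/\alpha_s$ bounded. Suppose that $\ev_1(J-Q)-\ev_k(J-Q)\to0$ for every $q\in\R^M$ and every $k$. Then $A^{sf}_N-L_N\to0$ and $A^{sf}_N-A^*_N\to0$ for all $\beta$ and $r$.
\end{corollary}

The threshold in Theorem \ref{th:1} is the one in the rank bound of Barvinok \cite{Bar} and Pataki \cite{Pat} for semidefinite programs, which settles the analogous question for ground states. Likewise, at zero temperature and with one site per species, \eqref{eq:groth} is the positive semidefinite Grothendieck inequality \cite{Gro,Nes,BOV,BBT}. Those results produce a single good configuration, whereas for the pressure we need a set of configurations with the correct volume. The functional $\Phi_K$ is a truncated form of the adaptive TAP functional of Opper and Winther \cite{OW}. Rigorous TAP formulas for spherical models with GOE couplings are in \cite{BeK,BFK}.

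The proofs are given in Section \ref{sec:proof}, in four steps:
\begin{enumerate}
\item We reduce \eqref{eq:sf} to a lower bound on the Gaussian measure of a thin shell;
\item We obtain this bound from a dimension free estimate for $M\le n(n+3)/2$ Gaussian quadratic forms (Proposition \ref{pr:ball}), which is the main new ingredient;
\item We deduce the Legendre duality and construct the counterexample;
\item We prove Theorem \ref{th:2} by separating a condensate $m$ from fluctuations with bounded covariance.
\end{enumerate}
Section \ref{sec:concl} contains some final comments.

Throughout, $\ip\cdot\cdot$ and $|\cdot|$ are the Euclidean (Frobenius) product and norm, and $\|\cdot\|$ is the operator norm. The orthogonal projection on a subspace $E$ is $\Pi_E$, and $g$ is a random matrix with law $\gamma$. The constant $c$ may change from line to line, and is universal unless stated otherwise.

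\section{Proof of the Theorems}\label{sec:proof}

\subsection{Reduction to Spherical Shells}

Let $R:=\sum_s\sqrt{r_s}P_s$. The substitutions $z\to Rz$ and $q_s\to q_s/r_s$ show that $A^{sf}_N$ and $L_N$ do not change if $(\beta,r,J)$ is replaced by $(1,\one,\beta RJR)$. After this, adding $tI$ to $J$ adds $t$ to each of $A^{sf}_N$, $L_N$ and $\cT_K$. To compare these quantities we may therefore assume
\begin{equation}\label{eq:norm}
\beta=1,\qquad r=\one,\qquad 0\preceq J\preceq bI.
\end{equation}
In Theorem \ref{th:1} we can take $b=2\Lambda^3$, and in Theorem \ref{th:2} the value of $b$ is at most doubled. We assume \eqref{eq:norm} in this subsection and drop the arguments $\beta,r$.

The condition $Q\succ J$ forces $q_s>0$. The functional in \eqref{eq:L} diverges at the boundary of its domain, and also at infinity because $\det(Q-J)\le\det Q$. So it has a minimiser $q$. Put $C_*:=\frac12(Q-J)^{-1}$. The stationarity conditions give
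\begin{equation}\label{eq:stat}
\Tr P_sC_*=N_s,\qquad \sum_s\alpha_sq_s=\frac1N\Tr QC_*=\frac12+\frac1N\Tr JC_*\le\frac12+b .
\end{equation}
For $C\succ0$ define
\[
\cF(C):=\frac1N\Tr JC+\frac1{2N}\log\det C .
\]
By \eqref{eq:stat} we have $L_N=\cF(C_*)$. Moreover $C_*$ maximises the concave function $\cF(C)-\frac1N\Tr QC$. Therefore
\begin{equation}\label{eq:primal}
L_N=\max\{\cF(C):\ C\succ0,\ \Tr P_sC=N_s\ \text{for all }s\}.
\end{equation}

Let $\mu$ be the law of $C_*^{1/2}g$, whose density is $\pi^{-D/2}\det(Q-J)^{n/2}e^{-\ip{x}{(Q-J)x}}$. For a Borel set $\Omega\subset\R^{N\times n}$ we then have the identity
\begin{equation}\label{eq:tilt}
\cZ(\Omega):=(2\pi e)^{-D/2}\int_\Omega e^{\ip{x}{Jx}}dx=e^{DL_N}\int_\Omega\exp\Big(D\sum_s\alpha_sq_s(\rho_s-1)\Big)d\mu .
\end{equation}
We will apply it to the shell $S_\e:=\{\max_s|\rho_s-1|\le\e\}$ and to the product of balls $\cB:=\{\max_s\rho_s\le1\}$. We denote by $\hat x:=\sum_s\rho_s(x)^{-1/2}P_sx$ the radial projection of $x$ on $\{\rho=\one\}$.

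\begin{lemma}\label{le:shell}
For every $M$ and every $\e\in(0,1/2]$,
\begin{gather}
A^{sf}_N-c\frac MD\log\frac{(2+b)D}{M}\le\frac1D\log\cZ(\cB)\le L_N,\label{eq:up}\\
A^{sf}_N\ge L_N-(4b+1)\e+\frac1D\log\mu(S_\e).\label{eq:low}
\end{gather}
\end{lemma}

\begin{proof}
For $x\in S_\e$ we have $|x-\hat x|\le\e\sqrt D$, so $|\ip x{Jx}-\ip{\hat x}{J\hat x}|\le3b\e D$. If $\Omega\subset S_\e$ is defined by conditions on $\rho$ alone, polar coordinates give
\begin{equation}\label{eq:polar}
\Big|\log\cZ(\Omega)-DA^{sf}_N-\log\frac{\operatorname{vol}\Omega}{(2\pi e)^{D/2}}\Big|\le3b\e D .
\end{equation}
By Stirling's formula, the volume $v_d$ of the ball of radius $\sqrt d$ in $\R^d$ satisfies
\begin{equation}\label{eq:vol}
(3\sqrt d)^{-1}\le(2\pi e)^{-d/2}v_d\le1 .
\end{equation}
Thus $\operatorname{vol}S_\e\le(2\pi e)^{D/2}e^{\e D/2}$. By \eqref{eq:stat} and \eqref{eq:tilt}, $\cZ(S_\e)\ge e^{DL_N-(b+1/2)\e D}\mu(S_\e)$. Inserting both bounds in \eqref{eq:polar} proves \eqref{eq:low}.

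The second inequality in \eqref{eq:up} follows from \eqref{eq:tilt}, since $q_s>0$. For the first one we use \eqref{eq:polar} with $\Omega=S_\e\cap\cB$ and $\e=M/((2+b)D)$. As $1-(1-\e)^{d/2}\ge\e/2$, we have
\[
(2\pi e)^{-D/2}\operatorname{vol}\Omega\ge\prod_s\frac{\e}{6\sqrt{d_s}}\ge\Big(\frac{\e}{6\sqrt{D/M}}\Big)^M ,
\]
and the claim follows from $\cZ(\cB)\ge\cZ(\Omega)$.
\end{proof}

\subsection{Pressure of the Spherical Model}

By \eqref{eq:stat} the mean of $\rho$ under $\mu$ is $\one$, but $\rho$ need not concentrate. The next statement takes the place of the law of large numbers.

\begin{proposition}\label{pr:ball}
Let $M\le n(n+3)/2$. There is $p_n$, depending only on $n$, such that for all $N$, all symmetric $N\times N$ matrices $B_1,\dots,B_M$ and all $\e\in(0,1/2]$,
\[
\PP\big(\,|\ip g{B_sg}-n\Tr B_s|\le\e|B_s|\ \text{ for all }s\big)\ge\e^{p_n}.
\]
\end{proposition}

With one more form this is false. If $N=n+1$ and the $B_s$ are a basis of the symmetric matrices, the event forces the singular matrix $gg^T$ to be close to $nI$, so it is empty for small $\e$.

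We need the rank reduction of \cite{Bar,Pat}, and recall its short proof.

\begin{lemma}\label{le:rank}
Let $M\le n(n+3)/2$ and $Y\succeq0$. There is $m\in\R^{N\times n}$, with columns in the range of $Y$, such that $|m|^2\le\Tr Y$ and $\ip m{B_sm}=\Tr B_sY$ for all $s$.
\end{lemma}

\begin{proof}
Suppose $Y$ has rank $k>n$. The symmetric matrices whose range lies in that of $Y$ form a space of dimension $k(k+1)/2>M$. So one of them, $T\ne0$, satisfies $\Tr B_sT=0$ for all $s$. We choose its sign so that $\Tr T\le0$; then $T$ has a negative eigenvalue. For the largest $t$ with $Y+tT\succeq0$, the matrix $Y+tT$ has smaller rank and no larger trace. After finitely many such steps we reach a matrix of the form $mm^T$.
\end{proof}

To prove Proposition \ref{pr:ball} we use Lemma \ref{le:rank} on the few directions where the forms are large, and a local limit theorem on the others. Fourier analysis of quadratic forms with small operator norm was used in a related way by Barvinok and Rudelson \cite{BR}. Since the $B_s$ need not commute, the two groups of directions must first be decoupled.

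\begin{proof}[Proof of Proposition \ref{pr:ball}]
Passing to a basis of their span, we may assume that the $B_s$ are orthonormal. Put $X(x):=(\ip x{B_sx})_{s\le M}$. It is enough to bound $\PP(|X(g)-\E X(g)|\le\e)$ from below. Let $\delta>0$ be a parameter, to be fixed in Step 3. Constants in $O(\cdot)$ depend only on $n$.

\smallskip
\emph{Step 1: decoupling.} List the moduli of the eigenvalues of all the $B_s$ together as $a_1\ge a_2\ge\dots$, completed by zeros. Then $\sum_ja_j^2=M$. Choose $j_0=j_0(n,\delta)$ with $\delta^2\sum_{j\le j_0}1/j>M$. There is $j\le j_0$ with $ja_j^2\le\delta^2$. Let $E\subset\R^N$ be spanned by the eigenvectors attached to $a_1,\dots,a_{j-1}$. Then $\dim E<j$ and
\begin{equation}\label{eq:small}
\|B_s\Pi_{E^\perp}\|\le a_j\le\delta,\qquad |\Pi_EB_s\Pi_{E^\perp}|\le\sqrt j\,a_j\le\delta .
\end{equation}

Let $\Gamma$ be the $M\times M$ Gram matrix of the $\Pi_EB_s\Pi_E$, and let $w:=(n\Tr B_s\Pi_E)_s$. Consider the map $T\mapsto(\Tr B_sT)_s$ on symmetric matrices with range in $E$. Its product with its adjoint is $\Gamma$, so it sends the unit ball onto $\{\Gamma^{1/2}u:|u|\le1\}$. For $|T|\le1$ the matrix $Y=n(\Pi_E+T)$ is positive semidefinite, with trace at most $2nj_0$. Hence, for each of the $2M$ signed coordinate vectors $u$ of $\R^M$, Lemma \ref{le:rank} gives $m(u)$ with columns in $E$ and
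\begin{equation}\label{eq:mu}
X(m(u))=w+n\Gamma^{1/2}u,\qquad |m(u)|^2\le2nj_0 .
\end{equation}
Let $V\subset E$ be spanned by the columns of these $2M$ matrices, and let $\Delta:=\{u\in\R^M:\sum_s|u_s|\le1\}$. Apply Lemma \ref{le:rank} again, now to convex combinations of the $2M$ matrices $m(u)m(u)^T$. For every $u\in\Delta$ we obtain $m(u)$ satisfying \eqref{eq:mu}, with columns in $V$.

Define
\[
G:=\Pi_{E^\perp}(B_1V+\dots+B_MV),\qquad F:=(E\oplus G)^\perp .
\]
The purpose of $V$ is that $\dim G\le2nM^2$, independently of $\delta$. By \eqref{eq:small} we therefore have $|B_s\Pi_G|=O(\delta)$. So in the decomposition $E\oplus G\oplus F$ all blocks of $B_s$ other than $\Pi_EB_s\Pi_E$ and $\Pi_FB_s\Pi_F$ have Frobenius norm $O(\delta)$. If $\Gamma'$ is the Gram matrix of the $\Pi_FB_s\Pi_F$, it follows that
\begin{equation}\label{eq:gram}
\Gamma+\Gamma'=I+O(\delta^2),\qquad v:=(n\Tr B_s\Pi_G)_s=O(\delta).
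\end{equation}
Put $y:=\Pi_Fg$ and $\xi:=X(y)-\E X(y)$. We have $\E X(g)=w+v+\E X(y)$. Also $\ip y{B_sm(u)}=0$, because $B_sV\subset E\oplus G$. Thus
\begin{equation}\label{eq:split}
X(m(u)+y)-\E X(g)=\xi+n\Gamma^{1/2}u-v,\qquad u\in\Delta .
\end{equation}

\smallskip
\emph{Step 2: a local limit theorem.} Let $\zeta$ be independent of $g$, with a fixed smooth density supported in $\Delta$ and positive at $0$. We claim that there is $c_0=c_0(n)>0$ such that, if $\delta\le c_0$, the vector $\xi+n\Gamma^{1/2}\zeta$ has a continuous density which is at least $c_0$ on the ball of radius $c_0$ about $0$.

For $\omega\in\R^M$ let $\nu_l$ be the eigenvalues of $\sum_s\omega_s\Pi_FB_s\Pi_F$. Then
\begin{equation}\label{eq:char}
\E e^{i\omega\cdot\xi}=\prod_l(1-2i\nu_l)^{-n/2}e^{-in\nu_l},\qquad \sum_l\nu_l^2=\omega\cdot\Gamma'\omega,\qquad \max_l\nu_l^2\le M\delta^2|\omega|^2 .
\end{equation}
For small $\delta$ we have $\Gamma+\Gamma'\succeq\frac23I$ and $\nu_l^2\le|\omega|^2/(12M)$. If $\omega\cdot\Gamma'\omega\ge|\omega|^2/3$, concavity of $x\mapsto\log(1+4x)$ gives
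\[
|\E e^{i\omega\cdot\xi}|=\prod_l(1+4\nu_l^2)^{-n/4}\le\Big(1+\frac{|\omega|^2}{3M}\Big)^{-M}.
\]
Otherwise $|\Gamma^{1/2}\omega|^2\ge|\omega|^2/3$, and the characteristic function of $n\Gamma^{1/2}\zeta$ is $O((1+|\omega|^2)^{-M})$ by smoothness. So the characteristic function of the sum is $O((1+|\omega|^2)^{-M})$ for all $\omega$. This bound is integrable, and a continuous density exists.

Suppose the claim fails. Then, for some $M$, there is a sequence of instances with $\delta\to0$, and of points tending to $0$ at which the densities tend to $0$. Along a subsequence $\Gamma\to\Gamma_\infty$ and $\Gamma'\to I-\Gamma_\infty$. By \eqref{eq:char}, $\E e^{i\omega\cdot\xi}\to\exp(-n\,\omega\cdot(I-\Gamma_\infty)\omega)$. By dominated convergence and Fourier inversion, the densities converge uniformly to the continuous density of
\[
\sqrt{2n}\,(I-\Gamma_\infty)^{1/2}\zeta'+n\Gamma_\infty^{1/2}\zeta ,
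\]
where $\zeta'$ is an independent standard Gaussian vector. This is the image of $(\zeta',\zeta)$ under a linear surjection $\R^{2M}\to\R^M$, and the density of $(\zeta',\zeta)$ is bounded below near $0$. So the limiting density is positive at $0$, a contradiction.

\smallskip
\emph{Step 3: conclusion.} Fix $\delta=\delta(n)\le c_0$ so small that $|v|\le c_0/2$ in \eqref{eq:gram}. Below, $c_1,c_2>0$ depend only on $n$, and $\e$ is smaller than a suitable $\e_0(n)$. By Step 2,
\[
\PP\big(|\xi+n\Gamma^{1/2}\zeta-v|\le\e/2\big)\ge c_1\e^M .
\]
Since $\E\sum_s|B_sy|^2\le nM$, the event $\sum_s|B_sy|^2>\e^{-2M}$ has probability at most $nM\e^{2M}$. In view of \eqref{eq:split}, with probability at least $c_1\e^M/2$ the matrix $y$ satisfies
\[
\sum_s|B_sy|^2\le\e^{-2M},\qquad |X(m(u)+y)-\E X(g)|\le\e/2\quad\text{for some }u\in\Delta .
\]
Fix such $y$ and $u$. If $|h|\le\e^{M+2}$, then
\[
|X(m(u)+y+h)-X(m(u)+y)|\le2|h|\big(\sqrt{2nMj_0}+\e^{-M}\big)+\sqrt M|h|^2\le\e/2 .
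\]
The matrix $g-y$ is independent of $y$. It is standard Gaussian on the space of matrices with columns in $E\oplus G$, which contains $m(u)$ and has dimension at most $k_0:=n(j_0+2nM^2)$. By \eqref{eq:mu}, it lies within distance $\e^{M+2}$ of $m(u)$ with probability at least $c_2\e^{(M+2)k_0}$. Fubini's theorem now gives
\[
\PP(|X(g)-\E X(g)|\le\e)\ge\tfrac12c_1c_2\,\e^{M+(M+2)k_0},\qquad \e\le\e_0 .
\]
The left side increases with $\e$, so a larger exponent gives the statement for all $\e\le1/2$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:sf}]
Assume \eqref{eq:norm}. The upper bound on $A^{sf}_N$ is \eqref{eq:up}. For the lower bound take $B_s:=C_*^{1/2}P_sC_*^{1/2}\succeq0$. By \eqref{eq:stat}, $|B_s|\le\Tr B_s=N_s$. Proposition \ref{pr:ball} then gives $\mu(S_\e)\ge\e^{p_n}$, and we apply \eqref{eq:low} with $\e=1/((2+b)D)$.
\end{proof}

\subsection{Equivalence and Inequivalence of the Ensembles}

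We return to general $\beta$, $r$ and $J$. The next lemma makes the slicing argument of \cite{GT} quantitative, and holds for every $M$.

\begin{lemma}\label{le:laplace}
Let $\Lambda\ge2$ bound $\|J\|$ and $\beta^{\pm1}$, and put $\mathcal E:=cM\log(D\Lambda)/D$.
\begin{enumerate}
\item[(a)] For all $\lambda\in\R^M$ and $r\in[\Lambda^{-1},\Lambda]^M$, we have $A^g_N(\beta,\lambda)\ge A^{sf}_N(\beta,r)+U_\lambda(r)-\mathcal E$.
\item[(b)] If $\max_s|\lambda_s|\le\Lambda$, the left side of \eqref{eq:direct} is at most $\mathcal E$.
\item[(c)] For all $r$, we have $A^*_N(\beta,r)\le L_N(\beta,r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the variables $t_s=\sqrt{r_s}$ define
\[
f(t):=D\big(A^{sf}_N(\beta,r)+U_\lambda(r)\big),\qquad \Psi(t):=f(t)-\sum_sd_s\log t_s .
\]
Polar coordinates and \eqref{eq:vol} give
\begin{equation}\label{eq:radial}
e^{DA^g_N}=\varkappa\int_{(0,\infty)^M}e^{\Psi(t)}\prod_st_s^{d_s-1}dt,\qquad \varkappa:=\prod_s\frac{d_sv_{d_s}}{(2\pi e)^{d_s/2}}\in[3^{-M},D^M].
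\end{equation}
Rescaling to $\{\rho=\one\}$ shows that $|\partial_{t_s}A^{sf}_N|\le2\Lambda^2|t|_\infty$. Put $t_0:=5D\Lambda^2$ and $\ell:=t_0^4$, and let $f_0$ be the maximum of $f$ on $[\ell^{-1},\ell]^M$.

Given $t$ in this box, consider the cube of side $\ell^{-4}$ with a vertex at $t$, oriented so that $\lambda_s(t'_s-t_s)\ge0$ at all its points $t'$. On the cube, the terms of $\Psi$ containing $\lambda$ are at least their values at $t$. The other terms in the logarithm of the integrand have partial derivatives at most $c\ell^4$ in modulus. Restricting \eqref{eq:radial} to the cube, we get
\begin{equation}\label{eq:f0}
DA^g_N\ge f_0-cM\log\ell\qquad\text{for all }\lambda\in\R^M,
\end{equation}
which proves (a).

Now let $|\lambda_s|\le\Lambda$, so that $f(\one)\ge-2D\Lambda^2$. If $u:=|t|_\infty\ge t_0$, both $f(t)$ and the logarithm of the integrand are at most
\[
3D\Lambda^2u^2-\frac{u^4}{4\Lambda^2}\le f(\one)-u^2\le f_0-u^2 .
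\]
On $(0,t_0]^M$ the partial derivatives of $\Psi$ are at most $\ell$ in modulus. Replacing each $t_s$ by $\max(t_s,\ell^{-1})$ changes $\Psi$ by at most $M$ and does not decrease the powers of $t_s$. In this region, therefore, $f\le f_0+M$ and the integrand is at most $\ell^Me^{f_0+M}$. Altogether $f_0\le\sup f\le f_0+M$ and $DA^g_N\le f_0+cM\log\ell$. With \eqref{eq:f0} this proves (b).

For (c), let $q$ be the minimiser in \eqref{eq:L} and choose $\lambda_s:=1+\beta^2r_s-2q_s$. Then
\[
\frac{\lambda_s-1}2\rho_s-\frac{\beta^2}4\rho_s^2\le-q_s\rho_s+\frac{\beta^2}4r_s^2 ,
\]
and a Gaussian integration gives
\[
A^g_N(\beta,\lambda)\le\frac{\beta^2}4\sum_s\alpha_sr_s^2-\frac12\log2-\frac1{2N}\log\det(Q-\beta J)=L_N(\beta,r)+U_\lambda(r).\qedhere
\]
\end{proof}

\begin{proof}[Proof of \eqref{eq:direct} and \eqref{eq:inverse}]
The first estimate is Lemma \ref{le:laplace}(b). Parts (a) and (c) give
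\begin{equation}\label{eq:sandwich}
A^{sf}_N-\mathcal E\le A^*_N\le L_N,
\end{equation}
so the second one follows from \eqref{eq:sf}.
\end{proof}

\begin{proof}[Proof of \eqref{eq:gap}]
The first inequality is Lemma \ref{le:laplace}(c). In this proof $c$ may depend on $n,M,\beta,\alpha_0,b_0$, and $\tau\ge1$. Let $k:=n+1$. As $M\ge k(k+1)/2$, we can fix unit vectors $u_1,\dots,u_M\in\R^k$ which include all the $e_i$ and all the $(e_i+e_j)/\sqrt2$ with $i<j$. The matrices $u_su_s^T$ span the symmetric $k\times k$ matrices. Let $\Pi$ project on the $k$-dimensional space
\[
\{x\in\R^N:\ \text{there is }y\in\R^k\text{ with }x_i=u_s\cdot y\text{ for all }s\text{ and }i\in I_s\}.
\]
For any $z$, the rows of $\Pi z$ in $I_s$ equal $Y^Tu_s$, for some $Y\in\R^{k\times n}$. If $\rho(z)=\one$, the triangle inequality in each species gives
\[
D-\ip z{\Pi z}=|z-\Pi z|^2\ge\eta D,\qquad \eta:=\alpha_0\min_{Y\in\R^{k\times n}}\sum_s\Big(1-\frac{|Y^Tu_s|}{\sqrt n}\Big)^2 .
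\]
The minimum is attained by coercivity. It is positive, since otherwise $YY^T=nI$ would have rank $n+1$. Hence
\begin{equation}\label{eq:frust}
A^{sf}_N(\beta,\one)\le\beta\tau(1-\eta)+\beta b_0 .
\end{equation}

Next fix an orthonormal basis $o_1,\dots,o_k$ of $\R^k$ with all $u_s\cdot o_j\ne0$, and put $r^j_s:=k(u_s\cdot o_j)^2$. Then $\frac1k\sum_jr^j=\one$. Let $z^j$ have rows $\sqrt{nk}\,(u_s\cdot o_j)e_1\in\R^n$ in $I_s$, so that $\rho(z^j)=r^j$ and $\Pi z^j=z^j$. On the unit sphere of $\R^d$ a cap of Euclidean radius $t$ has measure at least $(1+2/t)^{-d}$, by the usual covering bound. So the set
\[
\big\{z:\ |P_s(z-z^j)|^2\le\tfrac\eta2|P_sz^j|^2\ \text{for all }s\big\}
\]
has $\sigma_{r^j}$-measure at least $e^{-cD}$. Its points with $\rho(z)=r^j$ satisfy $\ip z{\Pi z}\ge|z|^2-|z-z^j|^2\ge(1-\eta/2)|z|^2$. Therefore
\[
A^{sf}_N(\beta,r^j)\ge\beta\tau(1-\eta/2)\sum_s\alpha_sr^j_s-c .
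\]
We apply Lemma \ref{le:laplace}(a) at each $r^j$, with $\Lambda=\tau+c$, and average over $j$. The terms containing $\lambda$ are linear in $r$, so $\frac1k\sum_jU_\lambda(r^j)\ge U_\lambda(\one)-c$ for all $\lambda$. We obtain
\[
A^*_N(\beta,\one)\ge\beta\tau(1-\eta/2)-c(1+\log\tau).
\]
Comparison with \eqref{eq:frust} proves \eqref{eq:gap} for large $\tau$, and completes the proof of Theorem \ref{th:1}.
\end{proof}

\subsection{Pressure beyond the Threshold}

We assume \eqref{eq:norm} again, and first rewrite $\cT_K$ in terms of covariances. Hadamard's inequality in an eigenbasis of $Q-J$ gives
\begin{equation}\label{eq:phi}
\frac1N\Tr\phi_K(Q-J)=\max_{0\prec C\preceq KI}\Big(\cF(C)-\frac1N\Tr QC\Big).
\end{equation}
If all $\rho_s(m)<1$, Lagrange duality then yields
\[
\min_q\Phi_K(m,q)=\frac1D\ip m{Jm}+\max\big\{\cF(C):\ 0\prec C\preceq KI,\ \Tr P_sC=N_s(1-\rho_s(m))\text{ for all }s\big\}.
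\]
Indeed $\cF$ is concave and $C=\sum_s(1-\rho_s(m))P_s$ is strictly feasible. Call a pair $(m,C)$ \emph{admissible} if $0\prec C\preceq KI$ and $\rho_s(m)+\Tr(P_sC)/N_s\le1$ for all $s$, and \emph{tight} if moreover these $M$ inequalities are equalities. The convex function $\ip m{Jm}$ attains its maximum over a product of balls on the product of spheres. Consequently
\begin{equation}\label{eq:T}
\cT_K=\sup\Big(\frac1D\ip m{Jm}+\cF(C)\Big),
\end{equation}
whether the supremum is taken over tight or over admissible pairs. We write $C\wedge K$ for the matrix obtained from $C$ by truncating its eigenvalues at $K$.

\begin{lemma}\label{le:round}
For every $K\ge2$ we have $A^{sf}_N\ge\cT_K-3b\sqrt{MK/D}$.
\end{lemma}

\begin{proof}
Let $(m,C)$ be tight and $x:=m+C^{1/2}g$, so that $\E|P_sx|^2=d_s$. The relative entropy of the law of $x$ with respect to $\gamma$ is $-\frac n2\log\det C$. The map $x\mapsto\hat x$ sends $\gamma$ to $\sigma_\one$ and does not increase relative entropy. By the Gibbs variational principle,
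\[
DA^{sf}_N\ge\E\ip{\hat x}{J\hat x}+\frac n2\log\det C .
\]
The Gaussian Poincar\'e inequality gives
\[
\E\big(|P_sx|-\sqrt{d_s}\big)^2=2\sqrt{d_s}\big(\sqrt{d_s}-\E|P_sx|\big)\le2\Var|P_sx|\le2K .
\]
So $\E|x-\hat x|^2\le2MK$. By Cauchy--Schwarz, $\E\ip{\hat x}{J\hat x}$ differs from $\E\ip x{Jx}=\ip m{Jm}+n\Tr JC$ by at most $2b\sqrt{2MKD}$. Now use \eqref{eq:T}.
\end{proof}

For the reverse bound we decompose the Gibbs measure by Eldan's stochastic localisation \cite{Eld}, in the Gaussian channel form of \cite{EM}. We use two standard facts. Let $x$ be a bounded random vector in $\R^D$, $W$ an independent standard Brownian motion, $y_t:=tx+W_t$ and $\Sigma_t:=\operatorname{Cov}(x\,|\,y_t)$. Then the mutual information and the conditional covariance satisfy
\begin{equation}\label{eq:loc}
I(x;y_t)\le\frac t2\,\E|x|^2,\qquad \int_0^\infty\E\Tr\Sigma_t^2\,dt\le\E|x|^2 .
\end{equation}
The first is the capacity bound for the Gaussian channel. The second follows from the identity $\frac d{dt}\E\Tr\Sigma_t=-\E\Tr\Sigma_t^2$.

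\begin{proof}[Proof of \eqref{eq:tap}]
As $MK/D=2\kappa^2$, the lower bound on $A^{sf}_N$ is Lemma \ref{le:round}. For the upper bound, let $x$ have density proportional to $e^{\ip x{Jx}}$ on $\cB$. By \eqref{eq:loc} there is $t\le\kappa$ with $\E\Tr\Sigma_t^2\le D/\kappa$ and $I(x;y_t)\le\kappa D/2$. With $h$ the differential entropy,
\[
\log\cZ(\cB)=\E\ip x{Jx}+h(x\,|\,y_t)+I(x;y_t)-\frac D2\log(2\pi e).
\]
Define the random matrices
\[
m:=\E[x\,|\,y_t],\qquad C:=\frac1n\E\big[(x-m)(x-m)^T\,\big|\,y_t\big].
\]
The conditional law of $x$ has a density and is supported in $\cB$. Hence $C\succ0$ and $(m,C\wedge K)$ is admissible. Its entropy is at most that of $m+C^{1/2}g$, namely $\frac D2\log(2\pi e)+\frac n2\log\det C$, by positivity of the relative entropy between the two. Thus
\[
\frac1D\log\cZ(\cB)\le\frac\kappa2+\E\Big[\frac1D\ip m{Jm}+\cF(C)\Big]\le\frac\kappa2+\cT_K+\E\big[\cF(C)-\cF(C\wedge K)\big].
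\]
The matrix $C$ is the average of the $n$ diagonal $N\times N$ blocks of $\Sigma_t$, so $n\Tr C^2\le\Tr\Sigma_t^2$. It follows that
\[
\E\big[\cF(C)-\cF(C\wedge K)\big]\le\frac{1+b}N\,\E\Tr(C-C\wedge K)\le\frac{1+b}{KN}\,\E\Tr C^2\le\frac{1+b}{K\kappa}=\frac{(1+b)\kappa}2 .
\]
We conclude by \eqref{eq:up}, whose error term is $c\kappa^4\log((2+b)\kappa^{-4})\le c(1+b)\kappa$.
\end{proof}

To prove \eqref{eq:groth} we need the positive semidefinite Grothendieck inequality for blocks. The proof is the usual Gaussian rounding.

\begin{lemma}\label{le:groth}
For every $Y\succeq0$ there is $m\in\R^{N\times n}$ with $|P_sm|^2=n\Tr P_sY$ for all $s$ and $\ip m{Jm}\ge\theta_n\,n\Tr JY$.
\end{lemma}

\begin{proof}
Let $x:=Y^{1/2}g$ and $y_s:=P_sJx$. Choose $P_sm$ of norm $(\E|P_sx|^2)^{1/2}$ in the direction of $y_s$, or in any direction if $y_s=0$. The variable $|y_s|^2$ is a nonnegative linear combination of independent copies of $\chi_n^2$. Concavity of the square root gives $\E|y_s|\ge(\theta_n\E|y_s|^2)^{1/2}$. Hence
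\[
\E\ip m{Jx}\ge\sqrt{\theta_n}\sum_s\big(\E|P_sx|^2\,\E|y_s|^2\big)^{1/2}\ge\sqrt{\theta_n}\;\E\ip x{Jx}.
\]
As $J\succeq0$, the left side is at most $(\E\ip m{Jm}\,\E\ip x{Jx})^{1/2}$. So $\E\ip m{Jm}\ge\theta_n\,n\Tr JY$, and some realisation of $m$ has the required properties.
\end{proof}

\begin{proof}[Proof of \eqref{eq:groth}]
Here $J\succeq0$ by assumption, so \eqref{eq:norm} needs no shift. The upper bound is \eqref{eq:up}. Let $C$ be the maximiser in \eqref{eq:primal} for the matrix $\theta_nJ$, and let $m$ be given by Lemma \ref{le:groth} for $Y=C-C\wedge K$. The pair $(m,C\wedge K)$ is tight, and $\log\det C-\log\det(C\wedge K)\le\Tr C/K=N/K$. By \eqref{eq:T} and $\theta_n\le1$,
\[
\cT_K\ge\frac{\theta_n}N\Tr JC+\frac1{2N}\log\det C-\frac1{2K}=L_N(\theta_n,\one)-\frac1{2K}.
\]
Lemma \ref{le:round} gives the lower bound.
\end{proof}

\begin{proof}[Proof that $\theta_n$ is optimal]
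We use Grothendieck's example, as in \cite{BBT}. Let $\theta_n<\theta'<\theta$, and fix $k\ge n$ with $\theta_n/\theta_k<\theta'$. Let $g'$ be standard Gaussian in $\R^k$, $u:=g'/|g'|$, and $Y\in\R^{k\times n}$ with $|Y|=1$. The expectation $\E|Y^Tg'|$ is a concave symmetric function of the eigenvalues of $Y^TY$, so it is at most $\sqrt{\theta_n}$. Therefore $(\E|Y^Tu|)^2\le\theta_n/(k\theta_k)$. By the law of large numbers, uniformly on the compact set $|Y|=1$, there are $M$ and unit vectors $u_1,\dots,u_M\in\R^k$ with
\[
\max_{|Y|=1}\Big(\frac1M\sum_s|Y^Tu_s|\Big)^2\le\frac{\theta'}k .
\]
Take $M$ species of equal size, and put $J_{ij}:=u_s\cdot u_t/N$ for $i\in I_s$, $j\in I_t$. Then $J\succeq0$ has trace $1$ and rank at most $k$, so $\|J\|\le1$ and $\Tr J^2\ge1/k$.

If $\rho(z)=\one$, the vectors $w_s:=\sum_{i\in I_s}z_i$ have norm at most $\sqrt n\,N/M$. Hence
\[
\ip z{Jz}=\frac1N\Big|\sum_su_sw_s^T\Big|^2=\frac1N\max_{|Y|=1}\Big(\sum_sw_s\cdot Y^Tu_s\Big)^2\le\frac{D\theta'}k ,
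\]
and $A^{sf}_N(\beta,\one)\le\beta\theta'/k$. On the other hand, \eqref{eq:primal} with $C=(1-\e)NJ+\e I$ gives
\[
L_N(\theta\beta,\one)\ge(1-\e)\frac{\beta\theta}k+\frac12\log\e .
\]
Choose $\e$ with $(1-\e)\theta>\theta'$, and then $\beta$ large. We get $L_N(\theta\beta,\one)\ge A^{sf}_N(\beta,\one)+1$ for all multiples $N$ of $M$, while $(1+b)\kappa\to0$ as $N\to\infty$.
\end{proof}

\begin{proof}[Proof of the Corollary]
Eigenvalues are Lipschitz in $q$, so the hypothesis holds uniformly on bounded sets of $q$. It is clearly preserved by shifts and positive multiples of $J$. It is also preserved by $J\to RJR$. Indeed, let $t:=\ev_1(RJR-Q)$ and $S:=J-R^{-2}(Q+tI)$. Then $\ev_1(S)=0$, so $\ev_k(S)\to0$, and by the min-max principle $\ev_k(RJR-Q)-t=\ev_k(RSR)\to0$. We may thus assume \eqref{eq:norm}.

Fix $k$, put $K:=N/k\ge2$, and let $q$ minimise $\Phi_K(0,\cdot)$. The minimum is at most $b$, since $\cF(C)\le b$ when $\Tr C=N$. Testing \eqref{eq:phi} with $C=\sum_s(1-\frac12\operatorname{sign}q_s)P_s$ shows that it is at least $\frac12\sum_s\alpha_s|q_s|-\frac12\log2$. So $q$ stays bounded.

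Let $x_1\le\dots\le x_N$ be the eigenvalues of $Q-J$. Write $x^-:=\max(-x,0)$ and put $t:=x_1^-+1/(2K)$. Since all $x_i+t\ge1/(2K)$, we have $L_N\le\Phi_K(0,q+t\one)$. The function $\phi_K$ is decreasing, with slope $-K$ on the negative axis. So $\phi_K(x_i+t)\le\phi_K(x_i)-Kx_k^-$ for $i\le k$. Using Lemma \ref{le:round} we obtain
\[
L_N\le\Phi_K(0,q)+t-x_k^-\le A^{sf}_N+3b\sqrt{\frac M{nk}}+(x_k-x_1)+\frac k{2N}.
\]
Let $N\to\infty$ and then $k\to\infty$. Together with \eqref{eq:up} this gives $A^{sf}_N-L_N\to0$. The statement on $A^*_N$ follows from \eqref{eq:sandwich}.
\end{proof}

\section{Conclusions and Outlooks}\label{sec:concl}

Up to $n(n+3)/2$ spheres, the Legendre duality is a property of every coupling matrix. For a random $J$ it therefore holds sample by sample. As the error depends on $\|J\|$ only through its logarithm, sparse, correlated and heavy tailed couplings are covered as soon as $\log^+\|J\|=o(N)$. This also accounts for a fact left unexplained in \cite{GT2}, that the free energy of the bipartite spherical model obeys a convex minimum principle: two spheres are within the range for scalar spins.

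Beyond this range, the Gaussian pressure is still the Legendre transform of the spherical one for every fixed $M$, by Lemma \ref{le:laplace}(b). It is the inverse formula that can fail. Formulas \eqref{eq:primal} and \eqref{eq:T} show the mechanism: the covariance in \eqref{eq:primal} may have a macroscopic part of any rank, while the condensate $mm^T$ of the spherical model has rank at most $n$.

The choice $M=N$ gives the $O(n)$ model on an arbitrary weighted graph. For $J\succeq0$, \eqref{eq:primal} implies $L_N(\theta_n\beta,\one)\ge L_N(\beta,\one)-(1-\theta_n)b$. Theorem \ref{th:2} then yields
\[
|A^{sf}_N(\beta,\one)-L_N(\beta,\one)|\le c\,(1+\beta\|J\|)\,n^{-1/4}
\]
for all $N$ and all symmetric $J$. This is a quantitative form, uniform in the volume, of the spherical limit of Stanley \cite{Sta} and Knops \cite{Kno}.

We do not claim that the exponent $1/4$ in Theorem \ref{th:2} is optimal. Our arguments use that the Hamiltonian is quadratic, and we leave open the corresponding threshold when a $p$-spin disorder is added to an arbitrary pair interaction.

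\begin{thebibliography}{99}

\bibitem{BY} Z. D. Bai, Y. Q. Yin, \emph{Necessary and sufficient conditions for almost sure convergence of the largest eigenvalue of a Wigner matrix}, Ann. Probab. \textbf{16} (1988).

\bibitem{BL} J. Baik, J. O. Lee, \emph{Fluctuations of the free energy of the spherical Sherrington--Kirkpatrick model}, J. Stat. Phys. \textbf{165} (2016).

\bibitem{Bar} A. Barvinok, \emph{Problems of distance geometry and convex properties of quadratic maps}, Discrete Comput. Geom. \textbf{13} (1995).

\bibitem{BR} A. Barvinok, M. Rudelson, \emph{When a system of real quadratic equations has a solution}, arXiv:2106.08119.

\bibitem{BS} E. Bates, Y. Sohn, \emph{Free energy in multi-species mixed $p$-spin spherical models}, Electron. J. Probab. \textbf{27} (2022).

\bibitem{BFK} D. Belius, L. Fr\"ober, J. Ko, \emph{TAP variational principle for the constrained overlap multiple spherical Sherrington--Kirkpatrick model}, arXiv:2304.04031.

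\bibitem{BeK} D. Belius, N. Kistler, \emph{The TAP--Plefka variational principle for the spherical SK model}, Comm. Math. Phys. \textbf{367} (2019).

\bibitem{BDG} G. Ben Arous, A. Dembo, A. Guionnet, \emph{Aging of spherical spin glasses}, Probab. Theory Related Fields \textbf{120} (2001).

\bibitem{BK} T. H. Berlin, M. Kac, \emph{The spherical model of a ferromagnet}, Phys. Rev. \textbf{86} (1952).

\bibitem{BBT} J. Bri\"et, H. Buhrman, B. Toner, \emph{A generalized Grothendieck inequality and nonlocal correlations that require high entanglement}, Comm. Math. Phys. \textbf{305} (2011).

\bibitem{BOV} J. Bri\"et, F. M. de Oliveira Filho, F. Vallentin, \emph{The positive semidefinite Grothendieck problem with rank constraint}, arXiv:0910.5765.

\bibitem{Chen} H.-B. Chen, \emph{Free energy of spherical vector spin glasses}, arXiv:2611.00710.

\bibitem{CM} H.-B. Chen, J.-C. Mourrat, \emph{Free energy of non-convex multi-species spherical spin glasses}, arXiv:2609.32710.

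\bibitem{DF} P. Diaconis, D. Freedman, \emph{A dozen de Finetti-style results in search of a theory}, Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{23} (1987).

\bibitem{EM} A. El Alaoui, A. Montanari, \emph{An information-theoretic view of stochastic localization}, IEEE Trans. Inform. Theory \textbf{68} (2022).

\bibitem{Eld} R. Eldan, \emph{Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation}, Probab. Theory Related Fields \textbf{176} (2020).

\bibitem{GT} G. Genovese, D. Tantari, \emph{Legendre duality of spherical and Gaussian spin glasses}, arXiv:1409.0062.

\bibitem{GT2} G. Genovese, D. Tantari, \emph{Legendre equivalences of spherical Boltzmann machines}, arXiv:1910.14559.

\bibitem{Gro} A. Grothendieck, \emph{R\'esum\'e de la th\'eorie m\'etrique des produits tensoriels topologiques}, Bol. Soc. Mat. S\~ao Paulo \textbf{8} (1953).

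\bibitem{GM} A. Guionnet, M. Ma\"ida, \emph{A Fourier view on the $R$-transform and related asymptotics of spherical integrals}, J. Funct. Anal. \textbf{222} (2005).

\bibitem{Kno} H. J. F. Knops, \emph{Infinite spin dimensionality limit for nontranslationally invariant interactions}, J. Math. Phys. \textbf{14} (1973).

\bibitem{KTJ} J. M. Kosterlitz, D. J. Thouless, R. C. Jones, \emph{Spherical model of a spin-glass}, Phys. Rev. Lett. \textbf{36} (1976).

\bibitem{LL} J. O. Lee, S. Lee, \emph{Free energy fluctuation of soft spherical Sherrington--Kirkpatrick model}, arXiv:2609.17971.

\bibitem{Nes} Yu. Nesterov, \emph{Semidefinite relaxation and nonconvex quadratic optimization}, Optim. Methods Softw. \textbf{9} (1998).

\bibitem{OW} M. Opper, O. Winther, \emph{Adaptive and self-averaging Thouless--Anderson--Palmer mean-field theory for probabilistic modeling}, Phys. Rev. E \textbf{64} (2001).

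\bibitem{Pat} G. Pataki, \emph{On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues}, Math. Oper. Res. \textbf{23} (1998).

\bibitem{Sta} H. E. Stanley, \emph{Spherical model as the limit of infinite spin dimensionality}, Phys. Rev. \textbf{176} (1968).

\end{thebibliography}

\end{document}
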